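# Nondegenerate balanced states of mean-field von Mises rings are almost always approached more slowly than any power of the in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

> In a balanced ring network with von Mises connectivity, the balance condition fixes the population response independently of the neuron model (Soltanipour, Treue & Wolf, 2025). This universality refers to infinite in-degree $K$. Because balance holds to order $K^{-1/2}$, one might expect the response to be universal to the same accuracy. We show that this fails in the stationary mean-field theory with self-consistent quenched heterogeneity. Take any smooth neuron model with positive gain, and almost any von Mises stimulus broader than the connectivity. For all large $K$, solutions near a nondegenerate balanced state differ from the universal profile by at least $\exp(-C\log K/\log\log K)$ in the supremum norm. For nondegenerate subthreshold states of Gauss–Rice neurons, we determine the exact constant in the exponent, with no exceptional stimuli. It is set by a complex singularity of the mean input, and an example shows that it depends on the cellular time constants. Two constructions show that neither "almost any" nor the restriction on the kernel can be dropped from the general bound.

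## Introduction

Ring models describe how recurrent circuits shape tuning to a circular feature [1]. In the balanced regime each neuron receives $K$ synapses of strength $1/\sqrt K$, and recurrent input cancels the external drive to leading order [2, 3]. The cancellation is a linear condition on the firing rates, in which the neuron model does not appear. In unstructured networks, cellular properties change the mean rate only at order $K^{-1/2}$ [2, 4].

Soltanipour, Treue and Wolf examined this universality on the ring [5]. With cosine connectivity, balance fixes two Fourier modes and the rest of the profile depends on the neuron. With von Mises connectivity, which has full rank, balance fixes every mode and gives an explicit Bessel series. Their formula holds at $K=\infty$, which leaves open how accurately it can hold at finite $K$.

The closest earlier work is that of Rosenbaum and Doiron [6]. They identified spatial balance as a Fredholm equation of the first kind, followed the convergence numerically, and solved a linear rate approximation at finite size. Ebsch and Rosenbaum developed this linear correction further [7, 8]. For a linear neuron, slow convergence with smooth kernels can be read off from these formulas. The same equation is known in inverse problems as Lavrentiev regularization, where convergence rates are tied to smoothness assumptions on the solution [9, 10].

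For nonlinear neurons, the relevant smoothness is that of the limiting mean input. This input depends on the transfer function and on the self-consistent heterogeneity. A suitable nonlinearity might therefore make convergence fast, and for a single stimulus this can indeed happen.

Here we show that no smooth neuron model with positive gain achieves a polynomial rate, at nondegenerate states, on a set of stimuli of positive measure. Put

$$L_K=\frac{\log K}{2\log\log K}.$$

Near a nondegenerate balanced state, the error is at least $e^{-CL_K}$ for almost every stimulus (Theorem 2). The obstruction is a logarithmic branch point of the Bessel series. For nondegenerate subthreshold Gauss–Rice states, the smallest error is $e^{-(\rho+o(1))L_K}$, where $\rho$ is the half-width of the strip in which the mean input is analytic (Theorem 3). We also give a range of rates in which such a state exists and is unique. Within that range we compute $\rho$ in the limit of weak modulation.

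## Results

### Mean-field equations at finite in-degree

We use the angle $\theta=2\phi\in\mathbb R/2\pi\mathbb Z$, with measure $d\theta/2\pi$. The supremum norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_2$. Constants $C$ may depend on the model, the stimulus and the state, but not on $K$ or on the Fourier cutoff $n$.

Let $W$ be convolution with an even, nonnegative Lipschitz kernel $w$ of mean one, with Fourier coefficients $\lambda_n>0$. The external drive is $\sqrt K\,h$, where $h=J_0W\nu^*$ for a smooth function $\nu^*$, the *universal profile*. The mean input $I$, mean rate $\nu$ and second moment $q$ of the rates are continuous functions satisfying

$$I=\sqrt K\,(h-J_0u),\qquad u=W\nu,\qquad v=Wq,\qquad \nu=F(I,u,v),\qquad q=G(I,u,v).\tag{1}$$

These are the equations of [5] before the limit $K\to\infty$ is taken. The temporal input variance is proportional to $u$, and the quenched variance is $\alpha^2=J_0^2v$.

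A *neuron model* is any pair of smooth functions $F,G$ on $(-\infty,\Psi)\times(0,\infty)^2$, where $\Psi\le\infty$, with positive gain $F_I>0$. For a single-cell f–I curve $f(I,u)$, the functions $F$ and $G$ are the averages of $f$ and $f^2$ over the Gaussian quenched input. Any further cellular heterogeneity may be included in these averages.

Since $F_I>0$, we can solve for $I=\Phi(\nu,u,v)$ and write $q=H(\nu,u,v)$. With $g=J_0\sqrt K$, Eq. 1 becomes

$$\Phi(\nu,W\nu,v)=-gW(\nu-\nu^*),\qquad v=WH(\nu,W\nu,v).\tag{2}$$

A *balanced state* is a continuous solution $v^*$ of the second equation at $\nu=\nu^*$. We put $u^*=W\nu^*$ and $I^*=\Phi(\nu^*,u^*,v^*)$. These functions are smooth, because $W$ gains one derivative. From now on, partial derivatives such as $H_v$ are evaluated along this state.

The state is *nondegenerate* if $1-WH_v$ is invertible on continuous functions. For a sufficiently small fixed $\eta>0$, we measure the best accuracy attainable near it by

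$$\mathcal E_K=\inf\big\{\|\nu-\nu^*\|:\ (\nu,v)\text{ solves Eq. 2 and }\|v-v^*\|\le\eta\big\}.$$

### Distance from the universal profile

We first reduce the nonlinear problem to a property of $I^*$, adapting the resolvent estimates of Lavrentiev regularization [9, 10]. Fix a nondegenerate state and put $\delta=\nu-\nu^*$ and $S_K=(1+gW)^{-1}$.

#### Lower bound

Suppose first that $\|\delta\|\le\eta$. Taylor expansion of the second equation in Eq. 2 gives

$$(1-WH_v)(v-v^*)=O\big(\|\delta\|+\|v-v^*\|^2\big).$$

For small $\eta$ this implies $\|v-v^*\|\le C\|\delta\|$. The first equation then gives $I^*=-gW\delta+O(\|\delta\|)$. Both $S_K$ and $S_KgW$ have norm at most one on $L^2$, so

$$\|S_KI^*\|_2\le C\|\delta\|.\tag{3}$$

If $\|\delta\|>\eta$, Eq. 3 holds after enlarging $C$.

If the last two equations of Eq. 1 hold only up to a small uniform error $\epsilon_K$, the same argument gives Eq. 3 with $\|\delta\|+\epsilon_K$ on the right. The lower bounds of Theorems 2 and 3 therefore survive corrections to $F$ and $G$ that decay as a power of $K$.

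#### Upper bound

We work in the Sobolev algebra $H^1$, which embeds in the continuous functions. On this space $W$ is compact and composition with smooth functions is smooth. The operator $1-WH_v$ is injective on $H^1$, and hence invertible.

The implicit function theorem gives a smooth solution $v[\delta]$ of the second equation in Eq. 2. Its derivative at zero, $(1-WH_v)^{-1}W(H_\nu+H_uW)$, is compact. Therefore

$$\Phi(\nu^*+\delta,u^*+W\delta,v[\delta])=I^*+\Phi_\nu\delta+N(\delta),$$

where $N(0)=0$ and $DN(0)$ is compact.

Put $U_K=(\Phi_\nu+gW)^{-1}$. Since $\Phi_\nu>0$ and $W$ is positive definite, $U_K$ is bounded on $L^2$ uniformly in $K$. It is also uniformly bounded on $H^1$, because $y=U_Kf$ satisfies $y'=U_K(f'-\Phi_\nu'y)$. Moreover,

$$U_K=\big[1+U_K(1-\Phi_\nu)\big]S_K.$$

As all $\lambda_n$ are positive, $S_K\to0$ strongly on $H^1$. Thus $U_K\to0$ strongly, and $U_KDN(0)\to0$ in operator norm.

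For large $K$, the map $\delta\mapsto-U_K(I^*+N(\delta))$ consequently has Lipschitz constant at most $1/2$ on a fixed small ball. It moves the origin by at most $C\|S_KI^*\|_{H^1}\to0$, so it has a fixed point. This point solves Eq. 2, and we have proved the following.

**Theorem 1.** *For every nondegenerate balanced state and all large $K$, Eq. 2 has a solution $(\nu_K,v_K)$ converging uniformly to $(\nu^*,v^*)$, and*

$$\boxed{\,C^{-1}\|S_KI^*\|_2\ \le\ \mathcal E_K\ \le\ \|\nu_K-\nu^*\|\ \le\ C\|S_KI^*\|_{H^1}\,}\tag{4}$$

### Von Mises networks

We now take

$$w=\frac{e^{\kappa_p\cos\theta}}{B_0(\kappa_p)},\qquad h=I_{0v}+I_{\mu v}\frac{e^{\kappa_\mu\cos\theta}}{B_0(\kappa_\mu)},$$

where the $B_n$ are modified Bessel functions. A *stimulus* is a point $(I_{0v},I_{\mu v},\kappa_\mu)$ of $(0,\infty)^2\times(0,\kappa_p)$. Write $\kappa=\kappa_\mu$ and $r=\kappa/\kappa_p$. The profile found in [5] is

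$$\nu^*=a+c\,Q,\qquad Q(\theta;\kappa)=\sum_{n\in\mathbb Z}\frac{B_{|n|}(\kappa)}{B_{|n|}(\kappa_p)}e^{in\theta},$$

with $a=I_{0v}/J_0$ and $c=I_{\mu v}B_0(\kappa_p)/(J_0B_0(\kappa))$. We use $p=(a,c,\kappa)$ as coordinates for the stimulus. Note that $W$ now maps continuous functions to periodic entire functions.

#### Effective rank

Put $x=\kappa_p^2/4$ and $y=\kappa^2/4$. With $(\cdot)_l$ the rising factorial, define

$$E(\zeta,y)=\sum_{l\ge0}\frac{y^l}{l!\,(\zeta+1)_l},\qquad\text{so that}\qquad B_n(\kappa)=\frac{(\kappa/2)^n}{n!}E(n,y).$$

Since $1\le E(n,x)\le B_0(\kappa_p)$, we have $\log(1/\lambda_n)=n\log n+O(n)$. For fixed $\epsilon\in(0,1)$ and large $K$, it follows that

$$g\lambda_n\ge K^{\epsilon/4}\quad\text{if }|n|\le(1-\epsilon)L_K,\qquad g\lambda_n\le1\quad\text{if }|n|\ge(1+\epsilon)L_K.$$

Feedback is therefore strong for only about $L_K$ harmonics.

Let $\Pi_n$ be Fourier truncation at degree $n$, and put $R_n=I^*-\Pi_nI^*$. Equation 4 gives

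$$\mathcal E_K\ge C^{-1}\|R_n\|_2\qquad\text{for }n=\lceil(1+\epsilon)L_K\rceil.\tag{5}$$

Conversely, suppose that $I^*$ is holomorphic for $|\operatorname{Im}\theta|<\rho$, with $0<\rho<\infty$. Splitting its series at $(1-\epsilon)L_K$ bounds the right side of Eq. 4 by $CK^{-\epsilon/4}+Ce^{-(\rho-\epsilon)(1-\epsilon)L_K}$. Hence

$$\|\nu_K-\nu^*\|\le e^{-(\rho-o(1))L_K}.\tag{6}$$

#### Poles of the Bessel ratio

The coefficients of $Q$ are $r^{|n|}\gamma(|n|)$, where $\gamma(\zeta)=E(\zeta,y)/E(\zeta,x)$. To continue $Q$ to complex angles, we locate the poles of $\gamma$. Flajolet and Schott [11] used similar asymptotics for the zeros of Bessel functions in their order. In this calculation $y$ may be complex, with $|y|\le x$.

If $\zeta$ is at distance at least $1/4$ from the negative integers, then $|(\zeta+1)_l|\ge1/16$. Dominated convergence gives $E\to1$ and $\gamma\to1$ as $|\zeta|\to\infty$ in this region.

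On the disc $|\zeta+k|\le1/4$, split the series at $l=k$. This gives $E=A_k+D_k/(\zeta+k)$, with $A_k$ and $D_k$ holomorphic and, uniformly on the disc,

$$A_k=1-\frac yk+O(k^{-2}),\qquad D_k=\frac{y^k}{k!\,(\zeta+1)_{k-1}}\big(1+O(k^{-1})\big).$$

Thus $(\zeta+k)E(\zeta,x)=\zeta+k+o(1)$. By Rouché's theorem, for large $k$ this function has exactly one zero $\zeta_k=-k+\varepsilon_k$ in the disc. The zero is simple, and it is real by conjugation symmetry.

The relation $\varepsilon_k=-D_k(\zeta_k,x)/A_k(\zeta_k,x)$ first gives $\varepsilon_k=O(x^k/k!)$, and then

$$|\varepsilon_k|\sim\frac{x^k}{k!\,(k-1)!}.$$

In particular, the $\varepsilon_k$ are eventually nonzero and distinct. The residue of $\gamma$ at $\zeta_k$ is $d_kE(\zeta_k,y)$, where $d_k\sim\varepsilon_k$ does not depend on $y$.

We also have $D_k(\zeta_k,y)/\varepsilon_k=O(|y/x|^k)$. Locally uniformly in $|y|<x$, this and Cauchy's estimate give

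$$E(\zeta_k,y)=1-\frac yk+O(k^{-2}),\qquad \partial_yE(\zeta_k,y)=-\frac1k+O(k^{-2}).\tag{7}$$

There are only finitely many other poles. They lie among the zeros of the entire function $E(\zeta,x)/\Gamma(\zeta+1)$, which does not depend on $y$. Define

$$j(z)=\sum\operatorname{Res}_\zeta\big[\gamma(\zeta)e^{\zeta z}\big]=j_0(z)+\sum_{k\ge k_0}d_kE(\zeta_k,y)e^{\zeta_kz}.\tag{8}$$

Here $j_0$ is an exponential polynomial. The function $j$ is entire in $z$ and holomorphic in $|y|<x$.

#### The branch point

The difference between $\gamma-1$ and the sum of its principal parts is entire. It tends to zero on the circles $|\zeta|=k+1/2$, so it vanishes. For all $n$ beyond some $n_0$, termwise integration therefore gives

$$\gamma(n)=1+\int_0^\infty e^{-nt}j(t)\,dt.$$

Comparison with $\gamma(n)=1+(y-x)/n+O(n^{-2})$ shows that $j(0)=y-x\ne0$.

Put $z=i\theta+\log r$. For $\operatorname{Re}z<0$,

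$$\sum_{n\ge n_0}\gamma(n)e^{nz}=\frac{e^{n_0z}}{1-e^z}+\int_0^\infty j(t)\frac{e^{n_0(z-t)}}{1-e^{z-t}}\,dt.$$

The remaining terms of $Q$ sum to a function holomorphic near $z=0$. Up to another such function, the integral equals $\int_0^1j(t)(t-z)^{-1}dt$. Writing $j(t)=j(z)+[j(t)-j(z)]$ shows that its singular part is $-j(z)\log(-z)$.

We need one further property of $j$. Suppose that

$$N_1j+N_2\,\partial_zj+N_3\,\partial_yj=0,$$

where the $N_i(z)$ are meromorphic and $2\pi i$-periodic. Fix $z_0$ away from their poles, and evaluate the relation at $z_0+2\pi im$ for $m\in\mathbb Z$. By Eq. 8, the sequence

$$m\mapsto\sum_{k\ge k_0}d_ke^{\zeta_kz_0}\,C_k\,e^{2\pi i\varepsilon_km},\qquad C_k=(N_1+N_2\zeta_k)E(\zeta_k,y)+N_3\,\partial_yE(\zeta_k,y),$$

is an exponential polynomial in $m$. Here the $N_i$ are evaluated at $z_0$.

Apply a nonzero polynomial in the shift $m\mapsto m+1$ that annihilates this sequence. It multiplies the $k$th term by a factor that is nonzero for all large $k$. An absolutely convergent sum of distinct characters can vanish on $\mathbb Z$ only if every coefficient vanishes, as Cesàro averaging shows. Hence $C_k=0$ for all large $k$. By Eq. 7, the orders $k$, $1$ and $1/k$ give in turn $N_2=0$, $N_1=0$ and $N_3=0$.

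**Lemma.** *The function $Q$ is holomorphic for $|\operatorname{Im}\theta|<\log(1/r)$. Near $\theta_0=i\log r$, where $z=0$,*

$$\boxed{\,Q=-\frac1z-j(z)\log(-z)+Q_0(z),\qquad j(0)\ne0\,}\tag{9}$$

*Here $Q_0$ is holomorphic, $j$ is entire, and both depend smoothly on $\kappa$. The functions $j$, $\partial_zj$ and $\partial_\kappa j$ are linearly independent over the $2\pi i$-periodic meromorphic functions of $z$.*

### A lower bound for arbitrary neuron models

By Eq. 5, we must rule out very accurate polynomial approximation of $I^*$. That rapid approximation forces single-valuedness is a classical idea [12]. Here $I^*$ need not be analytic, so we first eliminate the unknown neuron by differentiating with respect to the stimulus.

We use the two-constants theorem [13] in the following form. Let $Y$ be holomorphic on a domain, possibly on the Riemann surface of the logarithm. Suppose that $|Y|\le A$ throughout, and that $|Y|\le B\le A$ on a segment inside the domain or forming one of its sides. Then $|Y|\le A^{1-\omega}B^\omega$ on any compact subset, where $\omega>0$ depends only on the geometry.

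#### Variation of the stimulus

By the implicit function theorem, the nondegenerate pairs $(p,v^*)$ locally form smooth graphs over boxes of stimuli. The space of pairs is separable, so countably many graphs cover them all. It suffices to treat one graph, and we may assume that $I^*(\theta;p)$ has bounded derivatives up to order two on it.

Choose $C_0$ with $\|\partial_{p_i}^2R_n\|_2\le C_0$ for all $n$ and $i$. Consider the set of $p$ where

$$\|R_n\|_2\le\epsilon^3\qquad\text{and}\qquad\|\partial_{p_i}R_n\|_2>\epsilon.$$

Suppose that two of its points differ only in $p_i$, by $d\le\epsilon/C_0$. Taylor's formula gives $2\epsilon^3\ge\epsilon d-C_0d^2/2\ge\epsilon d/2$, so $d\le4\epsilon^2$. By Fubini's theorem the set has measure $O(\epsilon)$.

Take $\epsilon=e^{-Mn}$ and apply the Borel–Cantelli lemma. For almost every $p$, every integer $M\ge1$ and all large $n$, we obtain

$$\|R_n\|_2\le e^{-3Mn}\quad\Longrightarrow\quad\|\nabla R_n\|\le Ce^{-Mn/2},\tag{10}$$

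where $\nabla=(\partial_\theta,\partial_a,\partial_c,\partial_\kappa)$. For the $\theta$ derivative we used $\|R_n'\|_2^2\le\|R_n\|_2\|R_n''\|_2$. To pass to the supremum norm we used $\|f\|^2\le C\|f\|_2\|f'\|_2$ for functions of mean zero. Fix such a $p$.

#### Elimination of the neuron

Consider the two linear equations

$$X\cdot\nabla u^*=0,\qquad X\cdot\nabla v^*=0$$

for a vector $X(\theta)$ with four components. Their coefficients are periodic entire functions. After clearing denominators, they have two periodic entire solutions $X_1,X_2$ that are independent over the meromorphic functions.

Put $b_i=X_i\cdot\nabla\nu^*$. Differentiating $\nu^*=F(I^*,u^*,v^*)$ gives

$$b_i=F_I\;X_i\cdot\nabla I^*\qquad\text{for real }\theta.\tag{11}$$

Let $\mathcal L$ be a loop that runs from $0$ along the imaginary axis toward $\theta_0$, encircles $\theta_0$ once, and returns. By Eq. 9, continuation along $\mathcal L$ adds to $X\cdot\nabla\nu^*$ the term

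$$\Delta(X)=-2\pi i\Big[X^cj+c\Big(iX^\theta+\frac{X^\kappa}{\kappa}\Big)\partial_zj+cX^\kappa\partial_\kappa j\Big].$$

If $X$ is periodic and meromorphic with $\Delta(X)=0$, the Lemma forces $X^c=X^\kappa=X^\theta=0$. If in addition $X\cdot\nabla u^*=0$, then $X=0$, because $\partial_au^*=1$. In particular $\Delta(X_2)\not\equiv0$, and hence $b_2\not\equiv0$.

Write $\tilde b_i=b_i+\Delta(X_i)$ for the continued functions. We claim that

$$\tilde b_1b_2-\tilde b_2b_1\not\equiv0.\tag{12}$$

Otherwise the meromorphic function $\chi=\Delta(X_1)/\Delta(X_2)$ equals $b_1/b_2$ on the real axis, and is therefore periodic. The nonzero periodic vector $X=X_1-\chi X_2$ then satisfies both $\Delta(X)=0$ and $X\cdot\nabla u^*=0$. We have just excluded this.

#### Continuation around the branch point

The functions $t_{i,n}=X_i\cdot\nabla\Pi_nI^*$ are entire and of size $e^{O(n)}$ on bounded sets. Put

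$$Z_n=b_1t_{2,n}-b_2t_{1,n}.$$

By Eq. 11, $|Z_n|\le C\|\nabla R_n\|$ on the real axis. Apply the two-constants theorem on a neighborhood of $\mathcal L$, lifted to the surface of $\log z$. On a real interval around $0$ it gives

$$|\tilde b_1t_{2,n}-\tilde b_2t_{1,n}|\le Ce^{C_1n}\|\nabla R_n\|^\omega,\tag{13}$$

with $C_1$ and $\omega$ independent of $n$. Choose an integer $M>2C_1/\omega$.

Suppose that $\|R_n\|_2\le e^{-3Mn}$ for infinitely many $n$. Along these $n$, Eq. 10 makes the right side of Eq. 13 tend to zero. By Eqs. 10 and 11, also $t_{i,n}\to b_i/F_I$. The analytic function $\tilde b_1b_2-\tilde b_2b_1$ then vanishes on an interval, contrary to Eq. 12.

Thus $\|R_n\|_2>e^{-3Mn}$ for all large $n$, and Eq. 5 gives the lower bound below. If $F$ is real analytic, then so is $I^*=\Phi(\nu^*,u^*,v^*)$, and Eq. 6 gives the converse.

**Theorem 2.** *Fix $\kappa_p>0$ and any neuron model. Outside a set of stimuli of Lebesgue measure zero, every nondegenerate balanced state has a finite constant $C$ such that*

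$$\boxed{\,\mathcal E_K\ \ge\ \exp\Big(-C\,\frac{\log K}{\log\log K}\Big)\quad\text{for all large }K\,}$$

*In particular, $K^\epsilon\mathcal E_K\to\infty$ for every $\epsilon>0$. If $F$ is real analytic, the reverse inequality holds with a smaller positive constant.*

### The exact exponent for Gauss–Rice neurons

Put $\nu_m=(2\pi\sqrt{\tau_I\tau_M})^{-1}$, $\tau_q=2(\tau_I+\tau_M)$, $\sigma^2=J_0^2u/\tau_q$ and $s=\alpha^2/\sigma^2=\tau_qv/u$. The Gauss–Rice moments are [4, 5]

$$F=\frac{\nu_m}{\sqrt{1+s}}\exp\Big[-\frac{(I-\Psi_0)^2}{2\sigma^2(1+s)}\Big],\qquad G=\frac{\nu_m^2}{\sqrt{1+2s}}\exp\Big[-\frac{(I-\Psi_0)^2}{\sigma^2(1+2s)}\Big].$$

We use the subthreshold branch $I<\Psi_0$ throughout. With $V=\sigma^2+\alpha^2$, inversion gives

$$\Phi=\Psi_0-\sqrt{V\ell},\qquad H=\frac{\nu_m^2}{\sqrt{1+2s}}\,e^{-\ell(1+s)/(1+2s)},\qquad \ell=\log\frac{\nu_m^2}{\nu^2(1+s)}>0.\tag{14}$$

#### Self-consistent heterogeneity

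At fixed $\nu$, Eq. 14 yields

$$\frac{\partial\log H}{\partial\log s}=\frac{s\,\ell}{(1+2s)^2}\in\Big[0,\frac\ell8\Big],\qquad \nu^2\le H\le\nu_m\nu.$$

Consider a continuous profile satisfying

$$e^{-4}\nu_m<\nu(\theta)<\frac{\nu_m}{\sqrt{1+\tau_q\nu_m}}\qquad\text{for all }\theta.\tag{15}$$

Every solution of the heterogeneity equation $s=\tau_qWH/W\nu$ takes values in $[e^{-4}\tau_q\nu_m,\ \tau_q\nu_m]$. On this range, $0<\ell\le2\log(\nu_m/\min\nu)<8$. The right side of the equation therefore preserves the range and is a contraction in the metric $\|\log s-\log\tilde s\|$.

Its fixed point is unique and depends continuously on $\nu$ and $w$. At $\nu=\nu^*$, the same derivative bound shows that $WH_v$ has norm below one for the weighted norm $\|f/v^*\|$. The balanced state is thus nondegenerate. By continuity, any solution whose profile is close to $\nu^*$ automatically has $v$ close to $v^*$.

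#### The nearest singularity

Now take any nondegenerate state. Let $\rho>0$ be the half-width of the largest strip in which $I^*$ is holomorphic. The fields $\sigma^2$ and $V$ are entire, and

$$(\nu^*)^2V=\nu_m^2\sigma^2e^{-(I^*-\Psi_0)^2/V}.$$

If $I^*$ continued holomorphically to $\theta_0$, then $(\nu^*)^2$ would be single-valued around that point. By Eq. 9 we would have $(\nu^*-2\pi icj)^2=(\nu^*)^2$. This is impossible, since $j(0)\ne0$ and $\nu^*$ is unbounded there. Hence $\rho\le\log(1/r)$.

Choose a singular point $\theta_1$ of $I^*$ with $\operatorname{Im}\theta_1=-\rho$, taking $\theta_1=\theta_0$ if $\rho=\log(1/r)$. Put $\xi=-i(\theta-\theta_1)$, so that real angles lie on $\operatorname{Re}\xi=\rho$. For some integer $k$, one of the following holds.

- If $\theta_1\ne\theta_0$, then $\ell$ is $k\log\xi$ plus a holomorphic function, and $\ell\not\equiv0$.
- If $\theta_1=\theta_0$, then Eq. 9 gives $\ell=k\log\xi+\text{const}+2j(0)\,\xi\log\xi+O(\xi)$.

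In both cases, for small $t_0<\rho$, the product $V\ell$ has no zeros in the overlapping sector

$$\Sigma=\{0<|\xi|<t_0,\ |\arg\xi|<3\pi/2\}.$$

Thus $I^*$ continues to $\Sigma$, and $\xi I^*$ is bounded there.

#### Decay of the Fourier tail

Analyticity gives $\|R_n\|_2\le e^{-(\rho-o(1))n}$. To obtain the matching bound for every $n$, we use an overconvergence argument of the kind introduced by Ostrowski (see [14]).

Suppose that $\|R_n\|_2\le e^{-(\rho+2\beta)n}$ for some $\beta>0$ and infinitely many $n$, and restrict to these $n$. Splitting the tail at a large fixed multiple $Mn$ gives

$$\|R_n\|\le\sqrt{2Mn}\,\|R_n\|_2+Ce^{-\rho Mn/2}\le Ce^{-(\rho+\beta)n}.$$

Form a domain $\Omega$ by attaching the rectangle $\{0<\operatorname{Re}\xi<\rho,\ |\operatorname{Im}\xi|<t_0/2\}$ to the principal sheet of $\Sigma$. Put $Y_n=\xi e^{n\xi}R_n$.

For each $\epsilon>0$ we have $|\hat I^*_k|\le C_\epsilon e^{-(\rho-\epsilon)|k|}$. Where $\operatorname{Re}\xi\ge2\epsilon$, we sum the Fourier tail. Elsewhere, we bound $\xi I^*$ and $\xi\Pi_nI^*$ separately. Both cases give $|Y_n|\le C_\epsilon e^{3\epsilon n}$, so $|Y_n|\le e^{o(n)}$ on $\Omega$.

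On the side $\operatorname{Re}\xi=\rho$ we have $|Y_n|\le Ce^{-\beta n}$. Put $t_1=t_0/2$. The two-constants theorem gives $\beta'>0$ such that, for large $n$, $|Y_n|\le e^{-\beta'n}$ on the arc $|\xi|=t_1$, $|\arg\xi|\le5\pi/4$. In the sector bounded by this arc, the maximum principle gives

$$\log|Y_n|\le o(n)-\beta'n\,\Big(\frac{|\xi|}{t_1}\Big)^{2/5}\cos\Big(\frac25\arg\xi\Big).$$

On the full circle $|\xi|=t$, $|\arg\xi|\le\pi$, it follows that

$$\frac1n\log|\xi R_n|\le o(1)+t-\beta'\,(t/t_1)^{2/5}\cos(2\pi/5).$$

For small fixed $t$, the right side has a negative limit. The entire functions $\Pi_nI^*$ therefore converge uniformly on this circle, and hence on the disc that it bounds. Their limit extends $I^*$ across $\theta_1$, which is a contradiction.

We conclude that $\|R_n\|_2=e^{-(\rho+o(1))n}$. Equations 5 and 6 now match.

**Theorem 3.** *For every nondegenerate subthreshold balanced state of a von Mises network of Gauss–Rice neurons, $0<\rho\le\log(\kappa_p/\kappa_\mu)$ and*

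$$\boxed{\,\mathcal E_K=\exp\Big[-\big(\rho+o(1)\big)\frac{\log K}{2\log\log K}\Big]\,}$$

*The same formula holds for $\|\nu_K-\nu^*\|$. If $\nu^*$ satisfies Eq. 15, then a subthreshold balanced state exists, is unique and is nondegenerate. In that case the lower bound holds for all subthreshold solutions of Eq. 1, with no condition on $v$.*

### Weak modulation and sensitivity to the neuron

We stay with Gauss–Rice neurons and let $\kappa_p\to0$ at fixed $r$, $I_{0v}$ and $I_{\mu v}$. Then $\gamma(n)\to1$ uniformly in $n\ge0$. With $c_0=I_{\mu v}/J_0$, locally uniformly for $|\operatorname{Im}\theta|<\log(1/r)$,

$$\nu^*\to\nu^\circ=a+c_0\frac{1-r^2}{1+r^2-2r\cos\theta}.$$

The fraction is the average of the two functions $(1+re^{\pm i\theta})/(1-re^{\pm i\theta})$. Hence $\operatorname{Re}\nu^\circ>0$ in this strip.

Assume that $\nu^\circ$ satisfies Eq. 15. Since $w\to1$ on bounded complex sets, $u^*$ and $v^*$ tend to positive constants. In particular $s\to s_0$, the fixed point of the contraction above for $w=1$.

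Put $\nu_c=\nu_m/\sqrt{1+s_0}$, which exceeds $\max\nu^\circ$. Then $\ell\to2\log(\nu_c/\nu^\circ)$. Within one period of the strip, the only zeros of this limit are two simple zeros $\pm i\rho_0$, where $\nu^\circ=\nu_c$. By Hurwitz's theorem and Eq. 14, the nearest singularities of $I^*$ are square-root branch points converging to them. Thus $\rho\to\rho_0$, where

$$\boxed{\,\cosh\rho_0=\frac1{2r}\Big[1+r^2-\frac{c_0(1-r^2)}{\nu_c-a}\Big],\qquad \frac{\nu_m}{\sqrt{1+\tau_q\nu_m}}\le\nu_c\le\nu_m\,}$$

As an example, take $J_0=1$, $I_{0v}=1$, $I_{\mu v}=4$ and $r=1/2$, with rates in Hz. Then $7/3\le\nu^\circ\le13$, and Eq. 15 holds for both of the following neurons.

| $(\tau_I,\tau_M)$ | Bounds on $\nu_c$ | Bounds on $\rho_0$ |
|---|---|---|
| $(5,10)$ ms, as in [5] | $17.3$ to $22.6$ Hz | $0.36$ to $0.47$ |
| $(2.5,5)$ ms | $34.7$ to $45.1$ Hz | $0.55$ to $0.60$ |

For sufficiently small fixed $\kappa_p$, the two networks have the same universal profile but different exponents. By Theorem 3, their profiles $\nu_K$ differ from each other by $e^{-(\rho+o(1))L_K}$, where $\rho$ is the smaller exponent. The effect of the time constants on the mean response thus decays more slowly than every power of $K$.

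Weak modulation also requires very large in-degrees. Fix $m>0$, and suppose that subthreshold solutions with $K\le\kappa_p^{-m}$ had $\|\delta\|\to0$ along a sequence $\kappa_p\to0$. By continuity of the heterogeneity, their inputs would converge uniformly to the limit of $I^*$. However, Eq. 1 gives

$$|\hat I_n|\le g\lambda_n\|\delta\|\le J_0\,\kappa_p^{|n|-m/2}\|\delta\|\to0\qquad\text{for }|n|\ge m/2.$$

The limit would be a trigonometric polynomial, although it has a branch point at $i\rho_0$. Therefore, when $\nu^\circ$ satisfies Eq. 15, the error stays bounded away from zero as $\kappa_p\to0$ for any in-degree polynomial in $1/\kappa_p$.

### Two networks with fast convergence

#### A neuron matched to one stimulus

The exceptional set in Theorem 2 cannot be removed. Fix a stimulus with $\nu^*>0$, and take the f–I curve $f(I,u)=A(u)e^{\beta I}$. Gaussian averaging gives

$$F=A(u)\,e^{\beta I+\beta^2J_0^2v/2},\qquad H=\nu^2e^{\beta^2J_0^2v}.$$

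For small $\beta>0$, the implicit function theorem gives an even, nondegenerate solution $v^*$, which does not depend on $A$.

Both $\nu^*$ and $v^*$ are analytic functions of $\cos\theta$, and $u^*$ has a strictly positive derivative with respect to $\cos\theta$. We can therefore choose a smooth $A>0$ such that $A(u^*)=\nu^*e^{-\beta^2J_0^2v^*/2}$. Then $I^*=0$, and $\nu^*$ solves Eq. 1 exactly for every $K$.

#### A kernel with a small cusp

The bound does not extend to all kernels of full rank. Start from a nondegenerate von Mises state, keep the neuron and the drive, and replace the kernel by

$$w_\epsilon=(1-\epsilon)\,w+\epsilon\,\frac{\pi\cosh(\pi-|\theta|)}{\sinh\pi},\qquad|\theta|\le\pi.$$

Its Fourier coefficients are $(1-\epsilon)\lambda_n+\epsilon/(1+n^2)$. The new universal profile is smooth, and by dominated convergence it tends uniformly to the old one as $\epsilon\to0$. The nondegenerate state therefore persists for small $\epsilon>0$.

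The multipliers of $S_K$ are now at most $(1+n^2)/(\epsilon g)$, and $I^*$ is smooth. For each such fixed $\epsilon$, Theorem 1 gives $\mathcal E_K=O(K^{-1/2})$. This rate is optimal unless $I^*=0$, since $\|S_KI^*\|_2\ge\|I^*\|_2/(1+g)$.

## Discussion

These results confirm the limiting profile of Soltanipour, Treue and Wolf at nondegenerate states, and they bound how accurately it can hold. The balance residual $W(\nu_K-\nu^*)$ is $O(K^{-1/2})$. For almost every stimulus, the error in the profile itself is $K^{-o(1)}$, whichever smooth neuron model with positive gain is used.

Full rank determines the limit, while the decay of the kernel's spectrum governs the approach to it. For the value $\kappa_p=0.2$ used in [5], the product $\sqrt K\lambda_n$ reaches one at about $K=10^2$, $4\times10^4$, $4\times10^7$ and $6\times10^{10}$ for $n=1,2,3,4$. The weak-modulation example shows that the mean response of a full-rank network can retain cellular information far above the scale $K^{-1/2}$. This may be useful for the circuit inference proposed in [5].

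The theorems concern stationary mean-field solutions for one inhibitory population. They do not derive these equations from a spiking network, establish dynamical stability, or cover degenerate states. The constant in Theorem 2 is not explicit, and the $o(1)$ term in Theorem 3 may be substantial at cortical values of $K$. Bounding that term, and extending the argument to coupled excitatory and inhibitory populations, are natural next steps.
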